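\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FP}{\operatorname{FP}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tK}{\widetilde{K}}

\begin{document}

\title{Optimal Sampling for Tensors of Unbounded Order is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well a tensor with known factor matrices can be sampled when the samples need not form a Kronecker grid. Factor matrices have unit-norm rows, and repeated samples are allowed. We give a closed-form estimate, computed mode by mode, that is within a factor of $2$ of the minimum frame potential. Its relative error decays exponentially in the number of modes that share a fixed factor matrix of rank at least two with no two orthogonal rows. Our main result is that, in general, no algorithm improves the factor $2$ in the limit of high order. Let one mode have a rational factor matrix given as input, let $R$ further modes share one fixed $24\times4$ matrix, and take as many samples as unknowns. It is undecidable whether the sampled rows can be chosen orthonormal for some $R$. As $R\to\infty$, the limit of the optimal frame potential per sample cannot be approximated within any constant factor below $2$, whatever the running time. The corresponding limit for the mean squared error is not computable. The proof is a reduction from the undecidability of tailored games, due to Bowen, Chapman and Vidick.
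\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mages}, videos and rating tables are often modeled as a small core tensor multiplied by one known factor matrix per mode. The core is recovered from a few noisy entries by least squares, and the choice of entries determines the mean squared error (MSE). The number of entries is exponential in the order, so one would like to find the best achievable quality from the factor matrices alone.

Sampling vectors has been treated by convex relaxation \cite{JB} and by greedy minimization of the frame potential (FP), a surrogate for the MSE \cite{RCV}. Rounding algorithms with guarantees for the MSE appear in \cite{NST,LWZ}. It is also shown in \cite{NST} that approximating the optimal MSE within some constant is NP-hard.

For tensors, \cite{OCCL} restricted the samples to a Cartesian product of index sets, so that the FP factorizes over the modes. Li, Liang, Zhou and Xie \cite{FFW} gave a fast algorithm for this Kronecker-structured problem, motivated by multilinear extensions. A continuous greedy method followed in \cite{SRCG}. Unstructured sampling was studied in \cite{Wang}, at a cost proportional to the size of the whole tensor. The cost of unstructured sampling is the reason given in \cite{FFW} for keeping the structure. This raises the question of whether the unstructured optimum can also be obtained from the factor matrices.

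We make three contributions, all for factor matrices with unit-norm rows. First, we determine the minimum FP within a factor of $2$. The estimate is asymptotically exact when many modes share a fixed factor matrix of rank at least two without orthogonal rows (Theorem \ref{t:closed}). Second, we construct factor matrices that either admit orthonormal sampling once enough copies of a fixed mode are appended, or never have an FP much below that of random sampling from a tight frame. Which case occurs encodes the halting problem (Theorem \ref{t:main}). Third, we deduce that $2$ is the exact threshold for approximating the limiting optimal FP by any algorithm, and that the limiting optimal MSE is not computable (Theorem \ref{t:undec}). These statements concern unbounded order. At any given order, exhaustive search finds the optimum.

The closest undecidability results concern projections with prescribed orthogonality relations \cite{Slof,Fritz} and the values of nonlocal games \cite{MIP,BCV,MSS}. There the projections are arbitrary. In sampling, they must be spanned by Kronecker products of vectors from a fixed finite list. This is a real restriction: products of two-dimensional vectors cannot even give a Kochen--Specker contradiction \cite{WK}. Our main step (Theorem \ref{t:prod}) shows that products of $24$ vectors in $\R^4$ can simulate every solution by signed permutation matrices.

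\section{Problem statements}
We write $[n]=\{1,\dots,n\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, $\|\cdot\|_1$ is the trace norm, and $\circ$ is the entrywise product. Standard basis vectors are written $\bs e_x$. Expectations over finite sets are uniform.

A vectorized tensor is modeled as $\bs f=(\m U_1\otimes\cdots\otimes\m U_R)\bs g$. Each $\m U_r\in\R^{N_r\times K_r}$ has unit-norm rows $\bs u^r_a$, and the number of unknowns is $\tK=\prod_rK_r$. Entry $x=(x_1,\dots,x_R)$ corresponds to the row $\bs u_x=\bigotimes_r\bs u^r_{x_r}$. A \emph{pattern} $\mathcal L$ is any list of $L$ entries, with repetitions allowed. Thus $L$ counts samples, not indices per mode. Put $\m T=\sum_{x\in\mathcal L}\bs u_x\bs u_x^T$ and
$$
\FP(\mathcal L)=\|\m T\|^2=\sum_{x,y\in\mathcal L}\langle\bs u_x,\bs u_y\rangle^2,\quad \MSE(\mathcal L)=\tr\m T^{-1},
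$$
where the MSE is infinite if $\m T$ is singular. For $L=\tK$ both quantities are at least $\tK$, with equality exactly when $\m T=\m I$. Such a pattern is called \emph{perfect}. Its rows form an orthonormal basis, so it has no repetitions.

Let $\m V\in\R^{24\times4}$ have as rows the normalized vectors of $\{0,\pm1\}^4$ with one, two or four nonzero entries, one from each pair $\pm\bs v$. These are the rays of Peres \cite{Peres}. For $\m U\in\R^{N\times K}$, consider the patterns of $\m U\otimes\m V^{\otimes R}$ with $L=\tK=4^RK$, and define
$$
\begin{aligned}
\FP_\infty(\m U)&=\lim_{R\to\infty}\min_{\mathcal L}\FP(\mathcal L)/\tK,\\
\MSE_\infty(\m U)&=\lim_{R\to\infty}\min_{\mathcal L}\MSE(\mathcal L)/\tK.
\end{aligned}
$$
Since $\m V$ contains the standard basis, both sequences are nonincreasing, and the limits exist. Our problems are to compute these limits and to decide whether a perfect pattern exists for some $R$.

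\section{Preliminaries}
\subsection{A Closed-Form Estimate}
Let $\phi_r$ be the minimum of $\|\sum_ap_a\bs u^r_a(\bs u_a^r)^T\|^2$ over probability vectors $\bs p$. This is a convex quadratic program, and $1/K_r\le\phi_r\le1$. Put $\Phi=\prod_r\phi_r$ and
$$
\begin{aligned}
\gamma_r&=\min\big\{1/K_r,\ \min_{a,b}\langle\bs u^r_a,\bs u^r_b\rangle^2\big\},\\
\beta_r&=\gamma_r/\sqrt{\phi_r}+\sqrt{(1-\gamma_r)(1-\gamma_r/\phi_r)}.
\end{aligned}
$$
By the Cauchy--Schwarz inequality, $\beta_r\le1$. The inequality is strict if $\m U_r$ has rank at least two and no two orthogonal rows, because then $\phi_r<1$ and $\gamma_r>0$. The next proof adapts the binomial moment method of coding theory \cite{AB}.

\begin{theorem}\label{t:closed}
For all factor matrices with unit-norm rows and all $L$,
$$
\Big(1-\frac12\prod_r\beta_r\Big)(L+L^2\Phi)\le\min_{\mathcal L}\FP(\mathcal L)\le L+L^2\Phi .
$$
\end{theorem}
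\begin{IEEEproof}
Draw $L$ entries independently from the product of the minimizing vectors $\bs p$. The expected FP is $L+L(L-1)\Phi$, which gives the upper bound.

Since $\gamma_r\le1/K_r$, there is a real $c_r$ with $2c_r-K_rc_r^2=\gamma_r$. The matrices $\m Z^r_a=\bs u^r_a(\bs u^r_a)^T-c_r\m I$ satisfy
$$\langle\m Z^r_a,\m Z^r_b\rangle=\langle\bs u^r_a,\bs u^r_b\rangle^2-\gamma_r\ge0 .$$
Expanding the product over the modes gives
$$
\FP(\mathcal L)=\sum_{J\subseteq[R]}q_J\prod_{r\notin J}\gamma_r,\qquad q_J=\Big\|\sum_{x\in\mathcal L}\bigotimes_{r\in J}\m Z^r_{x_r}\Big\|^2 .
$$
All cross terms of $q_J$ are nonnegative, so $q_J\ge L\prod_{r\in J}(1-\gamma_r)$. Let $\m Z^r$ be the point of least norm in the convex hull of the $\m Z^r_a$. Then $\langle\m Z_a^r,\m Z^r\rangle\ge\|\m Z^r\|^2=\phi_r-\gamma_r$ for every $a$. Pairing with $\bigotimes_{r\in J}\m Z^r$ yields $q_J\ge L^2\prod_{r\in J}(\phi_r-\gamma_r)$.

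Let $\mu$ and $\mu'$ be the laws of random sets $J$ that omit each $r$ independently, with probability $\gamma_r$ and $\gamma_r/\phi_r$ respectively. Using $\max(s,t)\ge s+t-\sqrt{st}$, we get
$$
\begin{aligned}
\FP(\mathcal L)&\ge\sum_J\max\{L\mu(J),L^2\Phi\mu'(J)\}\\
&\ge L+L^2\Phi-\sqrt{L^3\Phi}\prod_r\beta_r .
\end{aligned}
$$
Finally, $\sqrt{L^3\Phi}\le(L+L^2\Phi)/2$.
\end{IEEEproof}

\subsection{Constraint Systems}
A \emph{system} has finitely many variables and a finite nonempty list of \emph{contexts}. A context $c$ is a set of variables with a set $\mathcal A_c\subseteq\{0,\pm1\}^c$ of allowed assignments. A \emph{solution} in a nonzero unital $C^*$-algebra assigns a self-adjoint element to each variable. The elements of each context $c$ must commute and have joint spectrum in $\mathcal A_c$.

A \emph{matrix ultraproduct} $\mathcal M$ consists of the sequences of complex $n_j\times n_j$ matrices $\m A_j$ of bounded operator norm, modulo those with $\|\m A_j\|^2/n_j\to0$ along a fixed free ultrafilter. We use two standard facts. Finitely many projections of $\mathcal M$ with sum $1$ lift to matrix projections with sum $\m I$ (see \cite[Lemma 3.5]{KPS}). Consequently, $P\mathcal MP$ is again a matrix ultraproduct for every projection $P\ne0$. A system is \emph{approximately solvable} if it has a solution in some matrix ultraproduct.

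\begin{theorem}[{\cite[Theorem 1.1]{BCV}}]\label{t:bcv}
From a Turing machine $\mathsf M$ one can compute a system $\mathcal G_0$, with allowed values $\pm1$, that has the following properties. If $\mathsf M$ halts, $\mathcal G_0$ has a solution by signed permutation matrices. Otherwise $\mathcal G_0$ is not approximately solvable.
\end{theorem}

In \cite{BCV} this is stated for a game whose answers are bit strings. If $\mathsf M$ halts, the game has a perfect permutation strategy that commutes along edges. Otherwise its synchronous quantum value is at most $1/2$. To translate, take the answer bits of each question as variables. Each question pair of positive probability gives a context, in which the accepted answers are allowed. The perfect strategy is then a solution by signed permutation matrices. A solution in a matrix ultraproduct would lift, question by question, to synchronous strategies with values arbitrarily close to $1$.

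\section{Algorithm for Product Solutions}
In this section we change the system so that its solution can be read off from rows of $\m V^{\otimes m}$. A solution on $(\R^4)^{\otimes m}$ is a \emph{product solution} if every context has a joint orthonormal eigenbasis consisting of such rows.

The idea is to place the nonempty subsets of each orbit of a context at vertices of a hypercube, as in the cubical subdivision of a simplicial complex. Moving along an edge then involves only one mode. The magic square of Mermin and Peres \cite{Mermin,Peres} forces the moves to be isometries, and commuting squares make them consistent.

\subsection{The Algorithm}
Let $c$ be a context of $\mathcal G_0$. A \emph{shape} $\lambda$ of $c$ consists of a size $t\in[2^{|c|}]$ and commuting symmetric $t\times t$ signed permutation matrices $(\m M^\lambda_s)_{s\in c}$ with joint spectrum in $\mathcal A_c$. The finite sets $\Lambda_c$ of shapes are regarded as disjoint. Below, $S$ ranges over the nonempty subsets of $[t]$, and $S+a$ means $S\cup\{a\}$ with $a\in[t]\setminus S$. Put $\Delta=\sum_c2^{2^{|c|}}$ and let $j$ range over $[4\Delta^2]$.

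A context given by relations contains the variables that occur with nonzero coefficients. It allows all assignments in $\{0,\pm1\}$ that satisfy the relations.

For variables $P,P',X$, a \emph{link} $(P,P',X)$ consists of seven contexts. The first introduces new variables $\Pi,Z$ and requires $PP'=0$, $\Pi=P+P'$ and $Z=P-P'$. Next form a $3\times3$ array with $X$ at position $(1,1)$, $Z$ at $(2,2)$ and new variables elsewhere. Each row and each column, together with $\Pi$, is a context. It requires the square of each entry to equal $\Pi$. The product of the three entries must be $\Pi$, except in the third column, where it must be $-\Pi$.

\begin{algorithm}[H]
\caption{Construction of the System $\mathcal G$.}\label{a:one}
{\bf Input:} a system $\mathcal G_0$ with allowed values $\pm1$.

1: Create one context with $\{0,1\}$-valued variables $E$, $E^\lambda_S$, $F_j$, $F_j'$ and further variables $D_s$. Require $F'_j\le E$ and $\sum_{\lambda,S}E^\lambda_S+\sum_jF_j\ge1$. For every $c$ and every $s\in c$, also require
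$$
\begin{gathered}
\sum_{\lambda\in\Lambda_c}\sum_SE^\lambda_S\le1,\qquad E=\sum_{\lambda\in\Lambda_c}\sum_aE^\lambda_{\{a\}},\\
D_s=\sum_{\lambda\in\Lambda_c}\sum_a\m M^\lambda_s(a,a)E^\lambda_{\{a\}} .
\end{gathered}
$$

2: Add all links $(E^\lambda_S,E^\lambda_{S+a},X^\lambda_{S,a})$ and $(F_j,F'_j,X_j)$.

3: For distinct $a,b\notin S$, add the context $X^\lambda_{S,a,b}=X^\lambda_{S,a}+X^\lambda_{S+b,a}$. Add also the context $\{X^\lambda_{S,a,b},X^\lambda_{S,b,a}\}$ with all assignments allowed.

4: For every $c$ and $s\in c$, add the two contexts
$$
\begin{aligned}
Y_s&=\sum_{\lambda\in\Lambda_c}\sum_{a<b}\m M^\lambda_s(a,b)X^\lambda_{\{a\},b},\\
Y'_s&=\sum_{\lambda\in\Lambda_c}\sum_{a<b}|\m M^\lambda_s(a,b)|X^\lambda_{\{b\},a}.
\end{aligned}
$$

5: {\bf Return:} the resulting system $\mathcal G$.
\end{algorithm}

Note that the variables $E,D_s,Y_s,Y_s'$ do not depend on $c$.

\subsection{Correctness of the Construction}
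\begin{theorem}\label{t:prod}
If $\mathcal G_0$ has a solution by signed permutation matrices, then $\mathcal G$ has a product solution. If $\mathcal G$ is approximately solvable, then so is $\mathcal G_0$.
\end{theorem}
\begin{IEEEproof}
Let $(\m A_s)$ be a solution by $n\times n$ signed permutation matrices. For a context $c$, the underlying permutations are commuting involutions. Their orbits in $[n]$, called $c$-orbits, have size at most $2^{|c|}$. Restricting $(\m A_s)_{s\in c}$ to a $c$-orbit $O=\{\omega_1<\dots<\omega_t\}$ gives a shape. Write $O_S=\{\omega_a:a\in S\}$, and let $\Sigma$ be the family of all these sets over all contexts. Each $\omega$ lies in at most $\Delta$ members of $\Sigma$, so $|\Sigma|\le\Delta n$.

We first enlarge $\Sigma$ to a tile of a hypercube. Take $\ell$ with $2\Delta^2n<2^\ell\le4\Delta^2n$. Choose $h(1),\dots,h(n)\in\mathbb F_2^\ell$ in turn so that $h(\sigma)=\sum_{\omega\in\sigma}h(\omega)$ is injective on $\Sigma\cup\{\emptyset\}$. This is possible because the family is closed under subsets. Indeed, the sets with largest element $\omega$ receive distinct values for any $h(\omega)$, and at most $\Delta(\Delta n+1)<2^\ell$ choices cause a collision with an earlier set.

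Assign distinct pairs $(\omega_z,j_z)\in[n]\times[4\Delta^2]$ to the vectors $z\in\mathbb F_2^\ell\setminus h(\Sigma)$. For each such $z$, add a coordinate $\hat z$ with $h(\hat z)=z+h(\omega_z)$. Let $m$ be the total number of coordinates, and identify sets of coordinates with points of $\mathbb F_2^m$. Let $\Sigma^+$ consist of $\Sigma$ and the sets $\{\omega_z,\hat z\}$. The linear map $h$ is a bijection from $\Sigma^+$ to $\mathbb F_2^\ell$. Hence the translates of $\Sigma^+$ by $\ker h$ partition $\mathbb F_2^m$.

Write each mode as $\R^4=\R^2\otimes\R^2$. The standard basis of the product of the $m$ first factors is indexed by $\mathbb F_2^m$. We define operators on the span of $\Sigma^+$, repeat them on every translate, and let them act trivially on the second factors. Each operator vanishes on the vertices not mentioned.
\begin{itemize}
\item $E^\lambda_S$ projects onto the vertices $O_S$ with $O$ of shape $\lambda$. For these $O$, the operator $X^\lambda_{S,a}$ swaps $O_S$ and $O_{S+a}$.
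\item $E$ projects onto the vertices $\{\omega\}$, $\omega\in[n]$, and $D_s$ multiplies $\{\omega\}$ by $\m A_s(\omega,\omega)$.
\item $F_j$ and $F'_j$ project onto the vertices $\{\omega_z,\hat z\}$ and $\{\omega_z\}$, respectively, with $j_z=j$. The operator $X_j$ swaps these pairs.
\end{itemize}
A nonempty set lies in at most one $c$-orbit. Thus Step 1 is satisfied, and its operators are diagonal.

In each link, $X$ swaps the ends of disjoint hypercube edges. Take an edge in direction $r$, and fix standard basis vectors in the second factors of all other modes. This leaves a copy of the $r$-th mode $\R^4$. On it, $X=\sigma_x\otimes I$ and $Z=\zeta\otimes I$, where $\sigma_x,\sigma_z$ are the real Pauli matrices and $\zeta=\pm\sigma_z$. Fill the array on this copy with
$$
\begin{pmatrix}
\sigma_x\otimes I&I\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
I\otimes\sigma_z&\zeta\otimes I&\zeta\otimes\sigma_z\\
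\sigma_x\otimes\sigma_z&\zeta\otimes\sigma_x&\sigma_x\zeta\otimes\sigma_z\sigma_x
\end{pmatrix},
$$
and with zeros outside all such copies. The relations hold, and the six joint eigenbases of the rows and columns consist of rows of $\m V$.

Each sum in Steps 3 and 4 is a signed sum of swaps along disjoint edges. Each pair in Step 3 flips two different coordinates on disjoint squares. All these contexts therefore have eigenbases made of products of $\bs e_0$, $\bs e_1$ and $(\bs e_0\pm\bs e_1)/\sqrt2$, which are rows of $\m V^{\otimes m}$ up to sign. The sum for $Y_s$ swaps $\{\omega\}$ and $\{\omega,\omega'\}$ with coefficient $\m A_s(\omega,\omega')$, for all $\omega<\omega'$ where this coefficient is nonzero. So it does not depend on $c$, and the same holds for $Y'_s$. This proves the first statement.

Now take a solution of $\mathcal G$ in a matrix ultraproduct $\mathcal M$. The nine entries of a link are self-adjoint unitaries of $\Pi\mathcal M\Pi$. Call the entries at $(1,2)$ and $(2,1)$ $g$ and $g'$. The third row shows that the last entry is $gZXg'$, and the third column shows that it is $-gXZg'$. Hence $XZ=-ZX$, and so $XP=P'X$.

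Fix a shape and omit $\lambda$. The projections $E_S$ are mutually orthogonal, and $W_{S,a}=X_{S,a}E_S$ satisfies
$$W_{S,a}^*W_{S,a}=E_S,\qquad W_{S,a}W_{S,a}^*=E_{S+a}.$$
Multiplying the commutation relation of Step 3 by $E_S$ on the right gives $W_{S+b,a}W_{S,b}=W_{S+a,b}W_{S,a}$. Thus the product $J_a$ of the $W$'s along an increasing chain from $\{a\}$ to $[t]$ is independent of the chain. For $t=1$ we set $J_1=E_{\{1\}}$. The elements $e_{ab}=J_a^*J_b$ satisfy
$$e_{ab}e_{a'b'}=\delta_{ba'}e_{ab'},\quad e_{ab}^*=e_{ba},\quad e_{aa}=E_{\{a\}}.$$
For $a\ne b$, chains through $\{a,b\}$ give $e_{ab}=W_{\{a\},b}^*W_{\{b\},a}$.

If $E$ were zero, the links would force every $E^\lambda_S$ and $F_j$ to vanish, contrary to Step 1. So $E\ne0$. For $s\in c$, put
$$A^c_s=\sum_{\lambda\in\Lambda_c}\sum_{a,b}\m M^\lambda_s(a,b)e^\lambda_{ab}.$$
These elements are the images of $\bigoplus_\lambda\m M^\lambda_s$ under a unital $*$-homomorphism into $E\mathcal ME$, so they satisfy context $c$. Multiplying the relations of Step 4 by $E$ on the right replaces each $X$ by the corresponding $W$. The projections $E^\lambda_{\{a,b\}}$, $\lambda\in\Lambda_c$, are orthogonal, so
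$$(Y_sE)^*(Y'_sE)=\sum_{\lambda\in\Lambda_c}\sum_{a<b}\m M_s^\lambda(a,b)e^\lambda_{ab}.$$
Therefore $A^c_s=D_s+EY_sY'_sE+EY'_sY_sE$ is independent of $c$. We have a solution of $\mathcal G_0$ in $E\mathcal ME$.
\end{IEEEproof}

\section{Algorithm for the Factor Matrix}
In this section we turn $\mathcal G$ into a factor matrix. The supports of its rows follow Feige's covering construction \cite{Feige}.

\subsection{The Algorithm}
Let $\mathcal C$ be the list of contexts of $\mathcal G$, with some repeated so that $|\mathcal C|$ is a power of $2$. Let $k\ge4$ be a power of $4$. We use the following objects.
\begin{itemize}
\item A \emph{block} is a pair $i=(v,a)$ with $v\in\mathcal C^k$ and $a_l\in\mathcal A_{v_l}$ for $l\in[k]$.
\item A \emph{test} is a pair $w=(v^0,v^1)\in\mathcal C^k\times\mathcal C^k$. For $\eta\in\{0,1\}^k$, put $v^\eta=(v_l^{\eta_l})_l$.
\item An \emph{outcome} $b$ of $w$ is a tuple of assignments $b_l\in\{0,\pm1\}^{v_l^0\cap v_l^1}$. Let $I(w,b,\eta)$ be the set of blocks $(v^\eta,a)$ such that every $a_l$ extends $b_l$. Let $\mathcal B$ be the set of all outcomes of all tests.
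\item A \emph{point} is a triple $x=(j,w,\theta)$ with $j\in[k]$, a test $w$ and a map $\theta:\mathcal B\to\{0,1\}^k$. The set of points is $\mathcal X$.
\end{itemize}
If $j=1$, let $I(x)$ consist of all blocks $(v^0,a)$. If $j>1$, let $I(x)$ be the union of the sets $I(w,b,\theta(b))$ over the outcomes $b$ of $w$. This union is disjoint. Put $Q_i=\{x:i\in I(x)\}$.

For each $j$, a random point lies in $Q_{(v,a)}$ with probability $\Pr\{v^\eta=v\}=|\mathcal C|^{-k}$. Hence every $Q_i$ has size
$$d=|\mathcal X|/|\mathcal C|^k=k|\mathcal C|^k2^{k|\mathcal B|},$$
which is a power of $4$. A Hadamard matrix gives a rational orthonormal basis $(h^i_\alpha)_{\alpha\in[d]}$ of $\R^{Q_i}$ with entries $\pm d^{-1/2}$.

For every power $p\ge4$ of $4$, there are $p/2+1$ orthonormal bases of $\R^p$ with entries in $\{0,1,\pm p^{-1/2}\}$ such that vectors from different bases have inner product $\pm p^{-1/2}$ \cite{CCKS}. For large $p$, give each block its own basis. For $x\in Q_i$, let $\m O^{i,x}$ have the basis of block $i$ as its columns, in some order. Define
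\begin{equation}\label{e:rows}
\bs u_{i,\alpha,\xi}=\sum_{x\in Q_i}h^i_\alpha(x)\,\bs e_x\otimes\m O^{i,x}\bs e_\xi,\quad \alpha\in[d],\ \xi\in[p].
\end{equation}
These are rational vectors in $\R^K$, where $K=|\mathcal X|p$. For fixed $i$ they form an orthonormal basis of $\R^{Q_i}\otimes\R^p$.

Let $\m S$ be the matrix of their squared inner products. Let $\bar{\m S}$ have entry $|Q_i\cap Q_{i'}|/(d^2p)$ for vectors of different blocks $i,i'$, and $0$ for vectors of the same block.

\begin{algorithm}[H]
\caption{Construction of the Factor Matrix $\m U$.}\label{a:two}
{\bf Input:} a Turing machine $\mathsf M$; a power $k\ge4$ of $4$.

1: Compute $\mathcal G_0$ by Theorem \ref{t:bcv} and $\mathcal G$ by Algorithm \ref{a:one}.

2: Compute the blocks and the sets $Q_i$.

3: Search over $p$, the bases and the column orders until
\begin{equation}\label{e:psd}
\m S-\bar{\m S}\succeq(1-1/k)\m I .
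\end{equation}

4: {\bf Return:} the matrix $\m U$ with rows \eqref{e:rows}.
\end{algorithm}

\begin{lemma}
The search in Step 3 terminates.
\end{lemma}
\begin{IEEEproof}
For $i\ne i'$ and $x\in Q_i\cap Q_{i'}$, the matrix $\m H^x=(\m O^{i,x})^T\m O^{i',x}$ is orthogonal with entries $\pm p^{-1/2}$. The $(i,i')$ submatrix of $\m S$ is a sum over $x,y\in Q_i\cap Q_{i'}$. Each term is the Kronecker product of $\m H^x\circ\m H^y$ with a $d\times d$ matrix whose entries are $\pm d^{-2}$. The terms with $x=y$ sum to the corresponding submatrix of $\bar{\m S}$. The $(i,i)$ submatrix of $\m S$ is $\m I$.

It remains to make $\m Z=\m H^x\circ\m H^y$ small in operator norm for $x\ne y$. Choose all column orders independently at random. The diagonal entries of $\m Z\m Z^T$ equal $1/p$. An off-diagonal entry is the inner product of two vectors with sum zero and squared norm $1/p$, one of which is randomly permuted. Its second moment is $p^{-2}/(p-1)$. Hence $\Ex\|\m Z\m Z^T\|^2=2/p$. Neither $d$ nor the number of terms depends on $p$, so \eqref{e:psd} holds with positive probability for large $p$.
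\end{IEEEproof}

\subsection{A Gap for Positive Semidefinite Families}
Let $\m B=(\m B_i)$ be real positive semidefinite (PSD) matrices of a common size, indexed by the blocks. Write $\m B_I=\sum_{i\in I}\m B_i$ and $\m B_v=\sum_a\m B_{(v,a)}$. Define
$$
\kappa_k(\m B)=\Ex_w\sum_b\|\Ex_\eta\m B_{I(w,b,\eta)}\|^2,\quad \iota_k(\m B)=\Ex_v\|\m B_v\|^2 .
$$
These definitions make sense for all $k\ge1$. The next proof combines the spectral rounding of Connes \cite{Connes}, as used for games in \cite{Vidick}, with the product argument of \cite{DS,DSV}.

\begin{lemma}\label{l:gap}
If $\mathcal G$ is not approximately solvable, there is $\delta\in(0,1)$ such that $\kappa_k(\m B)\le(1-\delta)^k\iota_k(\m B)$ for all $k$ and all PSD families $\m B$ of any size.
\end{lemma}
\begin{IEEEproof}
First let $k=1$, and write $\m B^\eta_{w,b}=\m B_{I(w,b,\eta)}$. The parallelogram law and the symmetry between $v^0$ and $v^1$ give
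$$
\begin{aligned}
\iota_1-\kappa_1=\Ex_w\Big[&\sum_{b\ne b'}\langle\m B^0_{w,b},\m B^0_{w,b'}\rangle\\
&+\frac14\sum_b\|\m B^0_{w,b}-\m B^1_{w,b}\|^2\Big].
\end{aligned}
$$
Every term is nonnegative. If no $\delta$ exists, there is a sequence of families with $\iota_1=1$ along which every term tends to $0$. The tests $w=(v,v)$ give $\langle\m B_{(v,a)},\m B_{(v,a')}\rangle\to0$ for $a\ne a'$. Summing over $b$ gives $\|\m B_v-\m B_{v'}\|\to0$, and thus $\|\m B_v\|\to1$. All $\|\m B_i\|$ are bounded.

For a PSD matrix $\m A$ and $t>0$, let $\Theta_t\m A$ be its spectral projection for $(\sqrt t,\infty)$. Then $\int_0^\infty\|\Theta_t\m A\|^2dt=\|\m A\|^2$. If $\m A$ and $\m A'$ have eigenpairs $(\mu_j,\bs y_j)$ and $(\mu'_l,\bs y'_l)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:connes}
\begin{aligned}
\int_0^\infty\!\|\Theta_t\m A-\Theta_t\m A'\|^2dt&=\sum_{j,l}|\mu_j^2-\mu_l'^2|\langle\bs y_j,\bs y'_l\rangle^2\\
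&\le\|\m A-\m A'\|\,\|\m A+\m A'\| .
\end{aligned}
\end{equation}
Let $\m A_+$ and $\m A_-$ be the positive and negative parts of $\m A-\m A'$. Then $\m A-\m A_+=\m A'-\m A_-$, and the squared norm of this matrix is
$$\langle\m A-\m A_+,\m A'-\m A_-\rangle\le\langle\m A,\m A'\rangle .$$
Also $\Theta_t(\m A_++\m A_-)=\Theta_t\m A_++\Theta_t\m A_-$. Suppose the norms are bounded and $\langle\m A,\m A'\rangle\to0$. Then \eqref{e:connes} shows that $\Theta_t(\m A+\m A')-\Theta_t\m A-\Theta_t\m A'\to0$ in $L^2(dt)$. By induction, $\Theta_t$ is asymptotically additive on every sum of blocks from one context.

Fix a context $v_*$ and put $\m P=\Theta_t\m B_{v_*}$ and $\m P_i=\Theta_t\m B_i$. We use the same notation for sums of the $\m P_i$ as for sums of the $\m B_i$. By additivity and \eqref{e:connes}, the finitely many defects
$$\m P_v-\m P,\qquad \m P^0_{w,b}-\m P^1_{w,b}$$
tend to $0$ in $L^2(dt)$, whereas $\int_0^\infty\rk\m P\,dt\to1$. So for each sufficiently late family we can choose $t$ such that $\m P\ne0$ and the squared norms of the defects sum to $o(\rk\m P)$. For this $t$,
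$$\sum_a\rk\m P_{(v,a)}\le\|\m P_v\|^2=O(\rk\m P).$$
Restrict all these projections to the span of their ranges, whose dimension is $O(\rk\m P)$.

In the resulting ultraproduct $\mathcal M$ we obtain projections $P\ne0$ and $P_i$ with zero defects. The projections $P_{(v,a)}$ of one context sum to the projection $P$, so they are mutually orthogonal. For a variable $s$, the element $\sum_aa(s)P_{(v,a)}$ is the same for every context $v$ containing $s$. These elements solve $\mathcal G$ in $P\mathcal MP$, a contradiction.

For general $k$, there are entrywise nonnegative matrices $\mathsf K$ and $\mathsf J$ acting on the index of the family such that $\kappa_k(\m B)=\|\mathsf K^{\otimes k}\m B\|^2$ and $\iota_k(\m B)=\|\mathsf J^{\otimes k}\m B\|^2$. Here the squared norm of a family is the sum of the squared norms of its members. Applying $\mathsf K$ or $\mathsf J$ to any $k-1$ coordinates leaves PSD families in the remaining coordinate. By the case $k=1$, we may replace the factors $\mathsf K$ by $\mathsf J$ one at a time, gaining $1-\delta$ each time.
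\end{IEEEproof}

\subsection{Undecidability of Optimal Sampling}
\begin{theorem}\label{t:main}
Let $\m U$ be the rational matrix with unit-norm rows that Algorithm \ref{a:two} returns on $(\mathsf M,k)$.

(a) If $\mathsf M$ halts, then $\m U\otimes\m V^{\otimes R}$ has a perfect pattern for all sufficiently large $R$.

(b) If $\mathsf M$ does not halt, there is $\delta\in(0,1)$, depending only on $\mathsf M$, with the following property. For every real matrix $\m W$ with unit-norm rows, every pattern of $L$ rows of $\m U\otimes\m W$ satisfies
$$
\FP(\mathcal L)\ge\frac{1-1/k}{1+2k(1-\delta)^k}\Big(L+\frac{L^2}{\tK}\Big),
$$
where $\tK$ is the number of columns of $\m U\otimes\m W$.
\end{theorem}
\begin{IEEEproof}
(a) By Theorems \ref{t:bcv} and \ref{t:prod}, $\mathcal G$ has a product solution on some $(\R^4)^{\otimes m}$. For a block $i=(v,a)$, let $\m P_i$ be the Kronecker product over $l\in[k]$ of the joint spectral projections of $v_l$ at $a_l$. Its range has an orthonormal basis of rows of $\m V^{\otimes mk}$.

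The sum $\m P_{I(w,b,\eta)}$ is the Kronecker product of the spectral projections of the shared variables at $b_l$. It does not depend on $\eta$, and its sum over $b$ is $\m I$. Hence $\m P_{I(x)}=\m I$ for every point $x$. Pair every row of block $i$ with every vector of the chosen basis for $\m P_i$. This pattern has
$$
\m T=\sum_i\sum_{x\in Q_i}\bs e_x\bs e_x^T\otimes\m I_p\otimes\m P_i=\m I .
$$
Taking traces gives $L=\tK$, so the pattern is perfect. For $R>mk$, use the standard basis in the remaining modes.

(b) By Theorems \ref{t:bcv} and \ref{t:prod}, Lemma \ref{l:gap} applies. Let $\m W$ have $n$ columns, so that $\tK=Kn$. Group the pattern by the rows $\bs u_\rho$ of $\m U$:
\begin{equation}\label{e:slices}
\m T=\sum_\rho\bs u_\rho\bs u_\rho^T\otimes\m C_\rho .
\end{equation}
Each $\m C_\rho$ is a sum of rank-one projections, so
$$\sum_\rho\|\m C_\rho\|^2\ge\sum_\rho\tr\m C_\rho=L .$$
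Let $\m B_i$ be the average of $\m C_\rho$ over the $dp$ rows of block $i$. Let $\Omega(x)$ be the sum of $\langle\m B_i,\m B_{i'}\rangle\ge0$ over ordered pairs of distinct blocks in $I(x)$. Since $\FP(\mathcal L)=\sum_{\rho,\rho'}\m S(\rho,\rho')\langle\m C_\rho,\m C_{\rho'}\rangle$, condition \eqref{e:psd} gives
\begin{equation}\label{e:basic}
\FP(\mathcal L)\ge\Big(1-\frac1k\Big)\sum_\rho\|\m C_\rho\|^2+K\,\Ex_x\Omega(x).
\end{equation}

We use \eqref{e:basic} twice. By convexity,
$$\sum_\rho\|\m C_\rho\|^2\ge dp\sum_i\|\m B_i\|^2=K\,\Ex_x\sum_{i\in I(x)}\|\m B_i\|^2 .$$
Thus $\FP(\mathcal L)\ge\frac K2\Ex_x\|\m B_{I(x)}\|^2$. Keeping only the points with $j=1$ yields
\begin{equation}\label{e:iota}
K\iota_k(\m B)\le2k\FP(\mathcal L).
\end{equation}

Next fix $j>1$ and $w$, and keep in $\Omega(x)$ only the pairs that come from different outcomes. The values $\theta(b)$ are independent, so
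$$
\Ex_\theta\Omega(x)\ge\|\Ex_\eta\m B_{v^\eta}\|^2-\sum_b\|\Ex_\eta\m B_{I(w,b,\eta)}\|^2 .
$$
By convexity, the average of the right side over $w$ is at least $\|\Ex_v\m B_v\|^2-\kappa_k(\m B)$. The $n\times n$ matrix $\Ex_v\m B_v$ has trace $L/(|\mathcal C|^kdp)=L/K$, so its squared norm is at least $L^2/(K^2n)$. The points with $j>1$ have probability $1-1/k$. Hence \eqref{e:basic} gives
$$
\FP(\mathcal L)\ge\Big(1-\frac1k\Big)\Big(L+\frac{L^2}{\tK}\Big)-K\kappa_k(\m B).
$$
By Lemma \ref{l:gap} and \eqref{e:iota}, $K\kappa_k(\m B)\le2k(1-\delta)^k\FP(\mathcal L)$. Rearranging proves (b).
\end{IEEEproof}

An algorithm approximates $\FP_\infty$ \emph{within a factor $c$} if it always returns a rational $y$ with $\FP_\infty(\m U)\le y\le c\FP_\infty(\m U)$. Its running time is unrestricted.

\begin{theorem}\label{t:undec}
Let the input be a rational matrix $\m U\in\R^{N\times K}$ with unit-norm rows and full column rank.

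(i) $\FP_\infty(\m U)$ can be approximated within a factor of $2$, but not within any constant factor $c<2$.

(ii) It is undecidable whether $\m U\otimes\m V^{\otimes R}$ has a perfect pattern for some $R$.

(iii) No algorithm computes $\MSE_\infty(\m U)$ to an additive accuracy that is given as part of the input.
\end{theorem}
\begin{IEEEproof}
The parameter $\phi_r$ equals $1/4$ for $\m V$. For $\m U$ it is a computable rational number $\phi$. By Theorem \ref{t:closed}, $y=1+K\phi$ achieves the factor $2$.

Suppose that $\mathsf M$ does not halt, and let $\m U$ be as in Theorem \ref{t:main}. The lower bound on $\FP_\infty(\m U)$ given by part (b) tends to $2$ as $k\to\infty$. Take $k$ so large that the fraction in (b) is at least $3/4$. We claim that
\begin{equation}\label{e:mse}
\MSE_\infty(\m U)\ge1+\frac1{16N^2}.
\end{equation}

Consider a pattern with $L=\tK$ and $\MSE(\mathcal L)=(1+\epsilon)\tK<\infty$. Its Gram matrix $\m G$ has the same eigenvalues $\mu_j$ as $\m T$. We have $\sum_j\mu_j=\tK$ and $\sum_j(\mu_j-1)^2/\mu_j=\epsilon\tK$. Hence
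$$\|\m T-\m I\|_1=\|\m G-\m I\|_1\le\sqrt\epsilon\,\tK .$$
Form $\m T'$ by replacing each $\m C_\rho$ in \eqref{e:slices} with the projection onto its range. The nonzero eigenvalues of $\m C_\rho$ are the eigenvalues of the corresponding diagonal block of $\m G$, which is invertible. Passing to diagonal blocks does not increase the trace norm. So $\|\m T'-\m T\|_1\le\|\m G-\m I\|_1$, and $\|\m T'-\m I\|_1\le2\sqrt\epsilon\,\tK$.

The ranks of the $\m C_\rho$ sum to $\tK$. Choosing orthonormal bases of their ranges shows that $\m T'$ comes from a pattern of $\tK$ rows of $\m U\otimes\m W$, for some $\m W$ with unit-norm rows. Also $0\preceq\m T'\preceq N\m I$. Part (b) now gives
$$
\tK/2\le\|\m T'\|^2-\tK=\|\m T'-\m I\|^2\le2N\sqrt\epsilon\,\tK ,
$$
which proves \eqref{e:mse}.

Assume that one of the three excluded algorithms exists. Given $\mathsf M$, construct $\m U$ for $k=4,16,64,\dots$ in turn. Stop if $\m U$ lacks full column rank. Otherwise run the assumed algorithm, and stop in the following case:
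\begin{itemize}
\item for (i), if it returns $y>c$, where we may take $c$ rational;
\item for (ii), if it reports that no perfect pattern exists;
\item for (iii), if at accuracy $1/(64N^2)$ it returns more than $1+1/(32N^2)$.
\end{itemize}
If $\mathsf M$ halts, this procedure never stops, by Theorem \ref{t:main}(a). If $\mathsf M$ does not halt, it stops at some $k$. The non-halting machines would thus be recursively enumerable, which is false.
\end{IEEEproof}

Each fixed $R$ can be checked by exhaustive search. By (ii), the least order at which a perfect pattern appears is therefore not bounded by any computable function of $\m U$. The gap in \eqref{e:mse} depends on $N$, and we do not claim a constant-factor gap for the MSE.

\section{A Numerical Example}
A small case shows how one mode can help another. It uses Kochen--Specker sets in the manner of \cite{CLMW}. Eighteen rows of $\m V$ form nine orthonormal bases, with each of these rows in exactly two bases \cite{CEG}. For a row $\bs v$ that lies in bases $x<y$, give $\m U\in\R^{36\times9}$ the two rows
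$$(3\bs e_x+4\bs e_y)/5,\qquad(4\bs e_x-3\bs e_y)/5,$$
and pair both with $\bs v$. These $36$ samples satisfy
$$\m T=\sum_{\bs v}(\bs e_x\bs e_x^T+\bs e_y\bs e_y^T)\otimes\bs v\bs v^T=\m I_9\otimes\m I_4,$$
so $\FP=\MSE=36$. Orthogonal rows of $\m U$ have equal or disjoint supports, and disjoint pairs cover at most eight of the nine coordinates. Hence $\m U$ contains no orthonormal basis, and no Kronecker-structured pattern is perfect.

\section{Conclusion}
We studied unstructured sampling for factor matrices with unit-norm rows. One quadratic program per mode determines the optimal FP within a factor of $2$. It does so asymptotically exactly when many modes share a fixed factor matrix of rank at least two without orthogonal rows (Theorem \ref{t:closed}). With one input mode and unboundedly many copies of $\m V$, no algorithm improves this factor, perfect sampling is undecidable, and the limiting optimal MSE is not computable (Theorems \ref{t:main} and \ref{t:undec}). We leave open whether the limiting MSE can be approximated within a constant factor, and whether the FP threshold persists when all modes share one factor matrix.

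\end{document}
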